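# A Short Proof that Node Coverage Games are NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *node coverage game*, a tester and a nondeterministic *software under test* (*SUT*) move a pebble through a finite graph whose nodes carry non-negative integer gains. The tester maximizes the total gain of the distinct nodes visited, and the SUT minimizes it. Wang, Wu, Schewe, and Huang proved that it is NP-complete to decide whether the gain that the tester can guarantee is at most a given number. We give a short, self-contained proof of their theorem, for positive constant gains and for general gains written in binary. The difficult part is to show that the SUT has a small witness. We obtain one directly from a maximal set of nodes that the SUT can afford to concede in advance.

## 1 Introduction

Testing progress is commonly measured by *coverage*: the behavior of the *software under test* (*SUT*) is divided into finitely many classes, and one counts the classes that have been exercised. If the SUT is nondeterministic, this count also depends on responses that the tester cannot control. Wang, Wu, Schewe, and Huang [9] model the situation as a *node coverage game* (*NC-game*) between a maximizing tester (he) and a minimizing SUT (she). The coverage that he can enforce is the *maximal coverage guarantee* (*MCG*). Their main theorem says that deciding whether the MCG is at most a given threshold is NP-complete.

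The substance of the theorem is inclusion in NP. The best move of the SUT may depend on the set of nodes already covered, and there are exponentially many such sets. The proof in [9] first makes an optimal SUT strategy *log-consistent*, so that she repeats her earlier choice whenever a node recurs. This is done by taking the limit of an infinite sequence of modified strategies. It then selects a maximal strongly connected component among the graphs that plays can generate, and builds a witness by induction on the value. Singleton components need a separate case, and zero gains are removed by a perturbation.

We prove the same theorem without any of these steps. There are two changes.

- We construct the witness by one extremal choice. Take a maximal set $S$ of nodes that the SUT can concede at the start without exceeding the MCG, and let $P$ be the set of nodes at which this same $S$ is maximal. Outside $P$, if she can afford $S$, she can afford strictly more. A strategy that does so can never visit $P$.
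- We relax the witnesses of [9] by letting both players leave $P$ on the same terms. This removes the singleton case. Soundness follows from a telescoping sum, which is valid for zero gains as well.

Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 proves the theorem; its core is Lemma 4.

## 2 Related work

The theorem is due to Wang et al. [9]. So is the idea of a witness that consists of one set and one number per node and is followed in phases. Our comparisons refer to [9]; we have not consulted the later journal article [8].

Chatterjee, de Alfaro, and Majumdar [3] study the coverage of propositions, where one proposition may label many nodes. Their problem is PSPACE-complete in general, and coNP-complete when the tester can reset the system.

Bose et al. [1, 2] study how many target sets a player can force a play to visit. With singleton targets, this is an NC-game with gains in $\{0,1\}$. They prove hardness for this case by a reduction from vertex cover. We also start from vertex cover, in place of the satisfiability problem used in [9], and claim no novelty for the lower bound.

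Letting the minimizer pretend that a maximal set of targets has already been visited is an idea of Fijalkow and Horn [5, Lemma 1]. Colcombet, Fijalkow, and Horn [4] develop it for general safety objectives. In [5], it bounds the memory by the size of an antichain, which can be exponential. The step we add is to collect the nodes that share one maximal set. For node coverage, this shows that one maximal set per node is enough to build a witness.

## 3 Preliminaries

We follow the notation of [9] and write $\mathbb{N}=\{0,1,2,\ldots\}$.

**Definition 1.** *(Game graph) A game graph $G=\langle V_1,V_2,E,\nu\rangle$ consists of disjoint finite sets $V_1$ of tester nodes and $V_2$ of SUT nodes, edges $E\subseteq V\times V$, where $V=V_1\cup V_2$, and a gain function $\nu:V\to\mathbb{N}$.* ∎

We assume that every node has a successor. A node without one can be given a self-loop, which does not affect coverage. For $S\subseteq V$, we let $\nu(S)=\sum_{v\in S}\nu(v)$.

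**Definition 2.** *(Plays) A play is an infinite path in $G$, and a $v$-play is a play that starts at $v$. For a play or play prefix $\psi$, the set of its nodes is $[\![\psi]\!]$, and its gain is $\nu(\psi)=\nu([\![\psi]\!])$.* ∎

Since $V$ is finite, the gain of a play is attained by a finite prefix.

**Definition 3.** *(Strategy) A strategy $\sigma$ maps each nonempty finite sequence of nodes to a successor of its last node. For a strategy $\sigma$ of player $p\in\{1,2\}$, a play $v_0v_1\ldots$ is $\sigma$-conform if $v_{i+1}=\sigma(v_0\ldots v_i)$ whenever $v_i\in V_p$.* ∎

We write $\mathsf{play}(v,\sigma_1,\sigma_2)$ for the unique $v$-play that conforms to a tester strategy $\sigma_1$ and an SUT strategy $\sigma_2$.

## 4 Node coverage game (NC-game)

An *NC-game* $\langle G,r\rangle$ is a game graph with an initial node $r$. The MCG from a node $v$ is

$$\mathsf{mcg}(v)=\max_{\sigma_1}\min_{\sigma_2}\nu(\mathsf{play}(v,\sigma_1,\sigma_2)).$$

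**Definition 4.** *(MCG decision problem) The input is an NC-game $\langle G,r\rangle$ and a threshold $c\in\mathbb{N}$, with all numbers in binary. It is a yes-instance if $\mathsf{mcg}(r)\le c$.* ∎

As in [9], we use the fact that the SUT has optimal strategies. For completeness, we include the standard argument of Gale and Stewart [6].

**Lemma 1.** *We have $\mathsf{mcg}(v)\le c$ if and only if the SUT has a strategy $\sigma$ such that every $\sigma$-conform $v$-play has gain at most $c$.*

*Proof.* The "if" direction is immediate. Conversely, call a prefix *bad* if the tester, continuing from it, can force a total gain above $c$. Since $\mathsf{mcg}(v)\le c$, the prefix $v$ is not bad. A prefix ending in $V_1$ is bad if one of its one-step extensions is bad, and a prefix ending in $V_2$ is bad if all of them are. So the SUT can avoid bad prefixes forever. Every prefix with gain above $c$ is bad, so this keeps the gain at most $c$. ∎

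## 5 Complexity of the MCG decision problem

We now prove the main theorem of [9].

**Theorem 1.** *The MCG decision problem is NP-complete. This holds for general gains $\nu:V\to\mathbb{N}$, and also when $\nu$ is any fixed positive constant.*

### 5.1 NP-hardness

A *vertex cover* of an undirected graph is a set of vertices that meets every edge. Given a graph and a number $k$, it is NP-complete to decide whether there is a vertex cover of size at most $k$ [7].

**Lemma 2.** *The MCG decision problem is NP-hard for every fixed positive constant $\nu$.*

*Proof.* By scaling the threshold, it suffices to treat $\nu\equiv1$. Let $(U,F)$ be an undirected graph with $F\ne\emptyset$, and let $K$ be a minimum vertex cover. The game has one tester node $r$, and its SUT nodes are the elements of $F\cup U$. Its edges lead from $r$ to every $e\in F$, from every $e\in F$ to its two endpoints, and from every $u\in U$ to $r$.

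By always choosing an endpoint in $K$, the SUT keeps the play inside $\{r\}\cup F\cup K$. By choosing each $e\in F$ in turn, the tester covers $r$, all of $F$, and some vertex cover. Hence $\mathsf{mcg}(r)=1+|F|+|K|$, which is at most $1+|F|+k$ exactly when $|K|\le k$. ∎

### 5.2 Inclusion in NP

A witness gives each node $v$ a budget $c_v$ and a set $P_v$. Starting from $v$, the SUT pays for all of $P_v$ at once. The play may leave $P_v$ only to a node whose budget she can pay from the remainder.

**Definition 5.** *(Witness) Let $P_v\subseteq V$ and $c_v\in\mathbb{N}$ be given for all $v\in V$, and put*

$$Q_v=P_v\cup\{w\in V\mid c_w\le c_v-\nu(P_v)\}.$$

*These data form a witness if, for every $v\in V$,*

- **(W1)** *$v\in P_v$ and $\nu(P_v)\le c_v$, and*
- **(W2)** *every tester node in $P_v$ has all its successors in $Q_v$, and every SUT node in $P_v$ has some successor in $Q_v$.* ∎

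**Lemma 3.** *Every witness satisfies $\mathsf{mcg}(v)\le c_v$ for all $v\in V$.*

*Proof.* The SUT remembers one node $a$, the *anchor*, such that the pebble is in $P_a$. Initially $a=v$. At her nodes she moves into $Q_a$. By (W2), this is possible, and every tester move also leads into $Q_a$. When the pebble reaches a node $w\notin P_a$, she makes $w$ the new anchor. At that point $c_w\le c_a-\nu(P_a)$, and $w\in P_w$ by (W1).

Consider a finite prefix of a resulting play, with successive anchors $v=a_0,a_1,\ldots,a_k$. Its nodes lie in $P_{a_0}\cup\dots\cup P_{a_k}$. Using (W1) for the last anchor, its gain is at most

$$\sum_{i=0}^{k}\nu(P_{a_i})\;\le\;\sum_{i=0}^{k-1}(c_{a_i}-c_{a_{i+1}})+c_{a_k}\;=\;c_v.$$

The same bound therefore holds for the whole play. ∎

It remains to show that the true values have a witness.

**Lemma 4.** *There is a witness with $c_v=\mathsf{mcg}(v)$ for all $v\in V$.*

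*Proof.* Fix $v$ and let $c=\mathsf{mcg}(v)$. Call a set $S\subseteq V$ *affordable at* a node $u$ if the SUT has a strategy $\sigma$ such that

$$\nu(S\cup[\![\psi]\!])\le c\quad\text{for every $\sigma$-conform $u$-play $\psi$.}$$

We then say that $\sigma$ *affords* $S$ at $u$. The bound $c$ is the same for all $u$. Affordability persists along plays:

> $(*)$ If $\sigma$ affords $S$ at $u$, then $S$ is affordable at every node of every $\sigma$-conform $u$-play.

Indeed, if such a play has the prefix $\phi u'$, the SUT can use the strategy $\chi\mapsto\sigma(\phi\chi)$ from $u'$. Each resulting play is a suffix of a $\sigma$-conform $u$-play, and so obeys the same bound.

By Lemma 1, the empty set is affordable at $v$. Choose an inclusion-maximal set $S$ that is affordable at $v$, and define

$$P_v=\{u\in V\mid S\text{ is an inclusion-maximal affordable set at }u\}.$$

*Condition (W1).* We have $v\in P_v$ by the choice of $S$. For $u\in P_v$, the set $S\cup\{u\}$ is affordable at $u$, because every $u$-play visits $u$. Maximality gives $u\in S$. Thus $P_v\subseteq S$ and $\nu(P_v)\le\nu(S)\le c$.

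*Condition (W2).* By $(*)$, the set $S$ is affordable at all successors of each tester node in $P_v$, and at some successor of each SUT node in $P_v$. So it suffices to show that $w\in Q_v$ whenever $S$ is affordable at $w$.

This is clear if $w\in P_v$. Otherwise $S$ is not maximal at $w$, so some strategy $\sigma$ affords a set $S'\supsetneq S$ at $w$. Let $\psi$ be any $\sigma$-conform $w$-play. By $(*)$, the set $S'$ is affordable at every node of $\psi$, so $S$ is maximal at none of them. In other words, $\psi$ avoids $P_v$. Since $P_v\subseteq S'$, we obtain

$$\nu(P_v)+\nu(\psi)\;=\;\nu(P_v\cup[\![\psi]\!])\;\le\;\nu(S'\cup[\![\psi]\!])\;\le\;c.$$

Hence $\mathsf{mcg}(w)\le c-\nu(P_v)$, and $w\in Q_v$. ∎

*Proof of Theorem 1.* Guess a set $P_v$ and a number $c_v\le\nu(V)$ for each node $v$. Accept if (W1) and (W2) hold and $c_r$ is at most the given threshold. The guess has polynomially many bits, and the check takes polynomial time. By Lemma 3, only yes-instances are accepted. By Lemma 4, every yes-instance has an accepting guess. Hardness is Lemma 2. ∎

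For an illustration, we borrow an example from [9]. There are four nodes of gain 1. The tester moves from $v_0$ to $v_1$ or $v_2$, both of these lead to $v_3$, and the SUT moves from $v_3$ to $v_1$ or $v_2$. For $v=v_0$, we have $c=3$ and $S=\{v_0,v_3\}$. At each of $v_1,v_2,v_3$, the SUT can afford to add $v_1$ or $v_2$ to $S$, so $P_{v_0}=\{v_0\}$. The remaining budget of 2 equals $\mathsf{mcg}(v_1)=\mathsf{mcg}(v_2)$. Using $S$ itself as $P_{v_0}$ would leave a budget of only 1.

### 5.3 Games with restart

In the variant with *restart*, the tester may, before any move, put the pebble back on $r$. Nodes covered earlier stay covered. The second theorem of [9] follows by the node splitting used there.

**Theorem 2.** *The MCG decision problem with restart is NP-complete, for general gains and for every fixed positive constant gain.*

*Proof.* Split each node $v$ into a tester node $v^{\mathrm{in}}$ of gain $\nu(v)$ and a node $v^{\mathrm{out}}$ of gain 0 with the same owner as $v$. The successors of $v^{\mathrm{in}}$ are $v^{\mathrm{out}}$ and $r^{\mathrm{in}}$. The successors of $v^{\mathrm{out}}$ are the nodes $w^{\mathrm{in}}$ with $(v,w)\in E$. This makes each restart decision an ordinary move and preserves the gain of every play. The value with restart is therefore $\mathsf{mcg}(r^{\mathrm{in}})$, and Theorem 1 gives inclusion in NP.

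For hardness, both bounds in the proof of Lemma 2 remain valid. A restart keeps the pebble inside $\{r\}\cup F\cup K$, and the tester is free never to restart. ∎

## 6 Conclusion

We have reproved the NP-completeness of the MCG decision problem without a normal form for strategies or an analysis of strongly connected components. The witness comes from one maximal affordable set per node, and a telescoping sum shows that it is sound. The argument also shows where node coverage differs from the PSPACE-complete proposition coverage of [3]. A play that avoids $P_v$ shares no gain with $P_v$, which gives the equality in the last display of Lemma 4. This equality can fail when different nodes carry the same proposition.
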